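# Classical channel coding with entanglement: Approximation barriers and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the one-shot success probability of a classical channel, assisted by finite-dimensional entanglement, can be approximated. Oufkir and Berta obtained the ratio $1-e^{-1}$ for measurement channels from the non-signaling relaxation and left its optimality open. We prove that no algorithm, whatever its running time, achieves a ratio above $8/(3\pi)\approx0.849$, even for classical channels. If the shared state must be maximally entangled, the barrier is $3/4$. We also show that an additive error of order $M'/M$ is unavoidable when non-signaling codes with $M$ messages are rounded to $M'\le M$ messages. A rounding procedure of ratio $(8/3\pi)^2\approx0.720$ shows that the first barrier is tight up to a square. For classical channels with maximally entangled assistance, it identifies the optimal additive error as $(\frac14+o(1))M'/M$ when $M'/M\to0$. The exact optimal ratio remains open. The proofs combine $\mathrm{MIP}^*=\mathrm{RE}$ with Marchenko–Pastur upper bounds for independent positive matrices that need not be free.

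## 1 Introduction

### 1.1 Motivation

The algorithmic theory of unassisted coding over classical channels is complete. Barman and Fawzi [2] showed that the non-signaling (NS) linear program of Matthews [3] approximates the optimal success probability within $1-e^{-1}$. They also showed that this is the integrality gap of the program, and that any better ratio is NP-hard to achieve.

Oufkir and Berta [1] developed the algorithmic half of this theory for entanglement-assisted (EA) codes. For measurement channels, which include classical channels, they proved
$$\mathrm{Succ}^{\rm EA}(\mathcal N,M)\ge(1-e^{-1})\,\mathrm{Succ}^{\rm NS}(\mathcal N,M).\tag{1}$$
For the error probabilities of arbitrary channels they proved
$$\varepsilon^{\rm EA}(\mathcal N,M')\le2\varepsilon^{\rm NS}(\mathcal N,M)+4\,\frac{M'-1}{M}.\tag{2}$$
They leave the optimality of (1) open, and they suggest that the last term in (2) is needed in view of the examples in [2]. Those examples, however, are only analyzed for codes without entanglement.

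Few limitations on EA codes are known in this setting. The largest gap we know of in the literature is for a four-input channel and two messages, where the NS value is $1$ and the EA value is at most about $0.908$ [4, 5]. On the computational side, exact zero-error questions are undecidable [6, 7], and so is a gapped version of the independent set game [8]. These results do not give an explicit approximation barrier for channel coding. We therefore ask:

> *How far can (1) and (2) be improved on classical channels?*
> *Can a stronger relaxation remove the loss?*

### 1.2 Overview of findings

For $0<\lambda\le1$, let $\nu_\lambda$ be the Marchenko–Pastur law with mean $1$ and variance $\lambda$, and put
$$\kappa(\lambda)=\int\sqrt z\,d\nu_\lambda(z).$$
Then $\kappa(1)=8/(3\pi)$ and $\kappa(\lambda)=1-\lambda/8+O(\lambda^2)$. Hölder's inequality gives $\kappa(\lambda)\ge(1+\lambda)^{-1/2}$. We write $\mathrm{Succ}^{\rm ME}$ for the EA success probability restricted to maximally entangled states of arbitrary finite dimension.

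**Barriers for classical channels.** Our main result is the following reduction.

**Proposition 1.** *Let $\epsilon>0$ and $n\in\mathbb N$. There is a computable map from Turing machines to pairs $(W,M)$, where $W$ is a classical channel with rational entries and $M$ is a multiple of $n$, with the following properties.*

1. *If the machine halts, then $\mathrm{Succ}^{\rm ME}(W,M)=1$.*
2. *If it does not halt, then for all $M'\le M$,*
$$\mathrm{Succ}^{\rm EA}(W,M')\le\kappa\Big(\frac{M'}M\Big)+\epsilon,\qquad \mathrm{Succ}^{\rm ME}(W,M')\le1-\frac{M'}{4M}+\epsilon.\tag{3}$$

Taking $M'=M$, no algorithm approximates $\mathrm{Succ}^{\rm EA}$ on classical channels with a constant ratio above $8/(3\pi)$, or $\mathrm{Succ}^{\rm ME}$ with a constant ratio above $3/4$.

The reduction also produces gap examples. Call a function $U\ge\mathrm{Succ}^{\rm ME}$ a *relaxation* if it is the limit of a computable nonincreasing sequence of rational bounds. This covers the NS value, the meta-converse, and limits of semidefinite hierarchies. If $U(W,M)<1$ held for every non-halting machine, the non-halting machines could be enumerated. Hence we have:

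**Corollary 2.** *For every relaxation $U$, every $\epsilon>0$ and every $n$, there are a classical channel $W$ and a multiple $M$ of $n$ such that $U(W,M)\ge1$ and (3) holds for all $M'\le M$.*

The channel is built from a projection game by the partition construction of Feige [9]. The difficulty is its soundness against entanglement. Bob's conditional states are sums of independent positive matrices, but Alice chooses these matrices. They may commute, be free, or lie anywhere in between. We show that the free case gives an upper bound on the expected log-determinant, as long as each summand has a small mean. The soundness of the game provides that condition.

**Tightness.** To measure how much room the barriers leave, we analyze a rounding procedure that uses random bases.

**Proposition 3.** *Let $\mathcal N$ be a measurement channel and $M'\le M$. Then*
$$\mathrm{Succ}^{\rm EA}(\mathcal N,M')\ge\kappa(M'/M)^2\,\mathrm{Succ}^{\rm NS}(\mathcal N,M).$$
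*If $\mathcal N$ is classical, the same holds for $\mathrm{Succ}^{\rm ME}$.*

The procedure combines the position-based tests of [1, 10] with Montanaro's analysis of random states [11], which is the source of the constant. Together with Corollary 2, it gives the following answers.

**Corollary 4.**

1. *The optimal constant in (1), over all measurement channels and all $M$, lies in $[64/(9\pi^2),\,8/(3\pi)]$.*
2. *Fix a rational $\lambda\in(0,1]$ and take suprema over classical channels and $M'=\lambda M$. Then*
$$\frac\lambda4\le\sup\big[\varepsilon^{\rm ME}(W,M')-\varepsilon^{\rm NS}(W,M)\big]\le1-\kappa(\lambda)^2=\frac\lambda4+O(\lambda^2).$$
*With EA in place of ME, the supremum lies between $1-\kappa(\lambda)$ and $1-\kappa(\lambda)^2$. Both lower bounds are approached with $\varepsilon^{\rm NS}(W,M)=0$.*

### 1.3 Notation

All Hilbert spaces are finite-dimensional. We write $\tau$ for the normalized trace, $\|X\|_2^2=\tau(X^\dagger X)$, and $X_+$ for the positive part. Scalars stand for multiples of the identity. We use the functions
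$$\psi(x)=\frac x{1+x},\qquad\chi(x)=x-\psi(x)=\frac{x^2}{1+x}.$$
On $[0,\infty)$, the function $\chi$ is increasing and convex, $\chi(x)\le\min\{x,x^2\}$, and $\chi(cx)\le c^2\chi(x)$ for $c\ge1$.

The map $X\mapsto\tau F(X)$ inherits monotonicity, convexity and concavity from $F$. It is subadditive on positive matrices when $F$ is concave and $F(0)=0$.

The law $\nu_\lambda$ has density $\sqrt{(z_+-z)(z-z_-)}/(2\pi\lambda z)$ between $z_\pm=(1\pm\sqrt\lambda)^2$. Put $\mu_\lambda=(1-\lambda)\delta_0+\lambda\nu_\lambda$ and $g(t)=\int(t+x)^{-1}d\mu_\lambda(x)$. The Marchenko–Pastur equation [12] and its rearrangement read
$$\frac1{g(t)}=t+\frac\lambda{1+g(t)},\qquad\frac1{1+g(t)}=\int\frac t{t+z}\,d\nu_\lambda(z).\tag{4}$$

## 2 Channel coding and projection games

### 2.1 Entanglement-assisted channel coding

Consider an EA code with $M'$ messages for a classical channel $W$. Let $\sigma^m_x$ be Bob's unnormalized state when the message $m$ leads Alice to the input $x$. Then $\sigma^m_x\succeq0$, and $\sum_x\sigma_x^m=\rho$ is Bob's marginal for every $m$. If Bob measures $\{E^y_m\}_m$ on output $y$, the success probability is
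$$\frac1{M'}\sum_{m,x,y}W(y|x)\,\mathrm{Tr}[E^y_m\sigma^m_x].\tag{5}$$
For an ME code, $\rho$ is maximally mixed. In every model, $\varepsilon=1-\mathrm{Succ}$.

### 2.2 Non-signaling assisted channel coding

For a measurement channel, the NS program [1, Sections 2.2 and 3] provides a pure state $\phi_{RA}$ and tests $0\preceq O_y\preceq1$ on $R$ such that
$$\mathrm{Tr}[\phi_RO_y]=\frac1M\ \text{ for all }y,\qquad\sum_y\mathrm{Tr}[\omega_yO_y]=\mathrm{Succ}^{\rm NS}(\mathcal N,M).\tag{6}$$
Here $\omega_y$ is the unnormalized state of $R$ when the channel acts on $A$ and outputs $y$. For a classical channel, pinching lets us take $\phi_R$ and all $O_y$ diagonal.

### 2.3 Projection games

In a projection game, questions $(v,u)$ are drawn from a rational distribution $p$. Alice receives $v\in V$ and answers $a\in L_v$. Bob receives $u$ and answers $b\in L_u$. They win if $b=\pi_{vu}(a)$, for given maps $\pi_{vu}:L_v\to L_u$ between nonempty finite sets.

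**Lemma 5.** *For $\delta>0$ and $n\in\mathbb N$, there is a computable map from Turing machines to projection games with the following properties. If the machine halts, the game has a perfect strategy on a maximally entangled state. Otherwise its entangled value is at most $\delta$. Moreover, $v$ is uniform, $n$ divides $|V|$, and every Hilbert space valued function $\Phi$ on $V$ satisfies*
$$\mathbb E_u\big\|\mathbb E[\Phi(v)|u]-\mathbb E\Phi(v)\big\|^2\le\delta\,\mathbb E\|\Phi(v)\|^2.\tag{7}$$

*Proof.* The theorem $\mathrm{MIP}^*=\mathrm{RE}$ [13] maps halting machines to games with a perfect oracularizable strategy on a maximally entangled state. It maps all other machines to games of value at most $1/2$. Oracularization gives projection games with the same completeness and with soundness bounded away from $1$ [14, Lemmas 2.6–2.8]. Parallel repetition of projection games [15] lowers the soundness to $\delta$.

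Next, split each question $v$ into a number of copies proportional to $p(v)$. This preserves the value, makes $v$ uniform, and lets us make $|V|$ divisible by $n$.

Finally, as in fortification [16], give Alice $N\ge1/\delta$ independent questions $v_1,\dots,v_N$. Give Bob a uniform index $j$ and a question $u\sim p(\cdot|v_j)$, and test coordinate $j$ only. Perfect strategies tensorize. The value does not increase, because players of the original game can sample $j$ and the other questions with shared randomness. The functions $\mathbb E[\Phi|v_j]-\mathbb E\Phi$ are orthogonal components of $\Phi$, so their mean squared norm is at most $\mathbb E\|\Phi\|^2/N$. Jensen's inequality gives (7). ∎

## 3 Rounding with random bases

We start with the upper bound on the loss, since it shows where the Marchenko–Pastur law comes from.

*Proof of Proposition 3.* Put $\lambda=M'/M$ and fix a dimension $D$.

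**Shared entanglement.** Alice and Bob share a maximally entangled state of dimension $D$. For each message $m$ they share an independent Haar random basis $(e_{mj})_{j\in[D]}$. For each pair $(m,j)$ they share a copy $\phi_{R_{mj}A_{mj}}$ of the state in (6).

**Encoding.** To send $m$, Alice measures in the complex conjugate of basis $m$. She obtains a uniform $j$ and leaves Bob with $e_{mj}$.

**Transmission.** She sends $A_{mj}$ through the channel.

**Decoding.** Given $y$, Bob applies the test $O_y$ to every $R_{m'j'}$ and *marks* the accepted pairs. Let $P_{m'}$ project onto the marked vectors of basis $m'$, and let $S=\sum_{m'}P_{m'}$. He measures $E_{m'}=S^{-1/2}P_{m'}S^{-1/2}$.

**Analysis of the scheme.** By (6), the true pair is marked with probability $\mathrm{Succ}^{\rm NS}$. All other pairs are marked independently with probability $1/M$, and the marks are independent of the bases. The success probability is therefore at least $\mathrm{Succ}^{\rm NS}$ times
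$$\frac1\lambda\,\mathbb E\sum_m\tau(P_mE_m)=\frac1\lambda\,\mathbb E\sum_m\|P_mS^{-1/2}P_m\|_2^2\ge\frac1\lambda\,\mathbb E\frac{(\tau S^{1/2})^2}{\tau S}.$$
In these expectations every pair is marked independently with probability $1/M$. The last step is Cauchy–Schwarz, with $0/0=0$.

Condition on the marks. Let $Y_m$ be independent $D\times\operatorname{rank}P_m$ complex Gaussian matrices with entries of variance $1/D$. In the polar decomposition $Y_m=Q_mH_m^{1/2}$, the factors are independent, $\mathbb EH_m=1$, and $Q_mQ_m^\dagger$ has the law of $P_m$. Concavity in the $H_m$ gives
$$\mathbb E\,\tau S^{1/2}\ge\mathbb E\,\tau\Big(\sum_mY_mY_m^\dagger\Big)^{1/2}.$$
As $D\to\infty$, we have $\tau S\to\lambda$, and the right side tends to $\lambda\kappa(\lambda)$ by the Marchenko–Pastur theorem. Both limits hold in probability over the marks. Jensen's inequality and Fatou's lemma give the factor $\kappa(\lambda)^2$. We then fix the best choice of bases.

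For a classical channel, the copies of $\phi$ can be replaced by shared random inputs, and these can be fixed as well. ∎

## 4 Discriminating randomly selected states

An *array under $\rho$* is a finite family of positive matrices $\sigma^m_{i,b}$, with $i\in[k]$ and $b\in L$, such that $\sum_{i,b}\sigma^m_{i,b}\preceq\rho$ for each $m$. For a uniformly random function $f:L\to[k]$, define
$$\sigma_m=\sum_b\sigma^m_{f(b),b},\qquad\mathrm{Guess}=\mathbb E_f\max_{\text{POVM }E}\sum_m\tau(E_m\sigma_m).$$
The *load* $T$ and the *influence* $I$ of the array are given by
$$T_b=\frac1k\sum_{m,i}\sigma^m_{i,b},\qquad T=\sum_bT_b,\qquad I=\sum_b\tau\chi(T_b).$$

**Proposition 6.** *For each $\lambda\in(0,1]$ there are $\alpha,\beta\ge0$ with $\beta+\lambda\alpha=\lambda\kappa(\lambda)$ such that the following holds. For $\eta>0$ and $K\ge1$ there is a constant $C=C(\eta,K)$ such that every array under $\rho\preceq K$ satisfies*
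$$\mathrm{Guess}\le\beta\,\tau\rho+\alpha\,\tau T+\eta(1+\tau T)+C\Big(I+\frac{\tau T}k\Big).\tag{8}$$
*If $\rho\preceq1$, then also*
$$\mathrm{Guess}\le\lambda-\frac{\lambda^2}4+\eta+C\Big(I+\frac{\tau T}k+\tau(T-\lambda)_+\Big).\tag{9}$$

The constant $C$ does not depend on the dimension, on $|L|$, or on the number of messages.

### 4.1 Eliminating the decoder

We use two pairs $(F,w)$, in which $F$ is operator monotone and $F(w(x))=x$ on $[0,K]$:
$$F(x)=\sqrt x,\quad w(x)=x^2;\qquad\qquad F(x)=\frac{(1+t)x}{t+x},\quad w(x)=\frac{tx}{1+t-x}.$$
In the second pair, $K=1$ and $t\in[\frac12,1]$. The first pair corresponds to the Holevo–Curlander bound [17].

**Lemma 7.** *For either pair, put $X_b=\sum_mw(\sigma^m_{f(b),b})$ and $S=\sum_bX_b$. For every $\theta>0$,*
$$\mathrm{Guess}\le\mathbb E\,\tau F(S)+F(\theta)+C(\theta,K)\,\tau T/k.$$

*Proof.* Fix $m$ and write $A_b=\sigma^m_{f(b),b}$ and $A=\sigma_m$. The $A_b$ are independent, $A\preceq K$, and $\mathbb EA\preceq K/k$. For $j\ge2$,
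$$A^j-\sum_bA_b^j=A\Big(A^{j-1}-\sum_bA_b^{j-1}\Big)+\sum_{b'\ne b}A_{b'}A_b^{j-1}.$$
The last sum is the average of $4UV$ over uniform subsets $L'\subseteq L$, where $U=\sum_{b\in L'}A_b$ and $V=\sum_{b\notin L'}A_b^{j-1}$. For fixed $L'$ these matrices are independent, with $U\preceq K$ and $V\preceq K^{j-1}$. Thus
$$\mathbb E\,\tau(U^2V^2)\le K^j\,\tau(\mathbb EU\,\mathbb EV)\le K^{2j-1}\tau(\mathbb EA)/k.$$
By induction,
$$\Big(\mathbb E\Big\|A^j-\sum_bA_b^j\Big\|_2^2\Big)^{1/2}\le4(j-1)K^{j-1/2}\sqrt{\tau(\mathbb EA)/k}.$$
Put $\Delta_m=w(A)-\sum_bw(A_b)$. Summing the power series of $w$, and then summing over $m$, gives $\sum_m\mathbb E\,\tau\Delta_m^2\le C(K)\,\tau T/k$.

Now let $\Delta'_m=(\Delta_m-\theta)_+$, so that $w(\sigma_m)\preceq S+\theta+\Delta'_m$. Operator monotonicity gives
$$\sigma_m\preceq F(S+\theta)+Z_m,\qquad Z_m=F(S+\theta+\Delta'_m)-F(S+\theta)\succeq0.$$
By concavity, $\tau Z_m\le F'(\theta)\,\tau\Delta_m'\le F'(\theta)\,\tau\Delta_m^2/(4\theta)$. For every POVM,
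$$\sum_m\tau(E_m\sigma_m)\le\tau F(S)+F(\theta)+\sum_m\tau Z_m.$$
Taking expectations proves the lemma. ∎

The matrices $X_b$ are independent, so the bounds of Appendix A apply to $S$.

### 4.2 Arbitrary entangled states

*Proof of (8).* We use the identities
$$\sqrt x=\frac1\pi\int_0^\infty\log\Big(1+\frac x{y^2}\Big)dy,\qquad\int\log\Big(1+\frac xt\Big)d\mu_\lambda(x)=tg-1-\log(tg)+\lambda\log(1+g),\tag{10}$$
where $g=g(t)$. For the second identity, both sides vanish as $t\to\infty$, and by (4) both have derivative $g-1/t$. With $g=g(y^2)$, define
$$\alpha=\frac1\pi\int_0^\infty\log(1+g)\,dy,\qquad\beta=\frac1\pi\int_0^\infty\big(y^2g-1-\log(y^2g)\big)dy.$$
These are nonnegative, and $\beta+\lambda\alpha=\lambda\kappa(\lambda)$ by (10).

**Choice of the test operator.** Let $h_y=\int(y^2+x\rho^2)^{-1}d\mu_\lambda(x)$, so that $0\prec h_y\preceq y^{-2}$. Rescaling $y$ on each eigenspace of $\rho$ gives
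$$\frac1\pi\int_0^\infty\tau\big(y^2h_y-1-\log(y^2h_y)\big)dy=\beta\,\tau\rho.\tag{11}$$
We claim that for every unit vector $e$ and every $c>0$ with $c|e\rangle\langle e|\preceq\rho$,
$$\frac1\pi\int_0^\infty\log\big(1+c^2\langle e|h_y|e\rangle\big)dy\le\alpha c.\tag{12}$$
By rescaling $\rho$ and $y$ we may assume $c=1$. The vector $e$ lies in the support of $\rho$. Let $\xi$ have the spectral distribution of $\rho^{-1}$ in $e$. Then $\mathbb E\xi\le1$ and $\langle e|h_y|e\rangle=\mathbb E[\xi^2g(\xi^2y^2)]$.

Bound $\log(1+\cdot)$ by its tangent at $g(y^2)$. The left side of (12) is then at most $\alpha+\mathbb EH(\xi)-H(1)$, where
$$H(\xi)=\frac1\pi\int_0^\infty\frac{\xi^2g(\xi^2y^2)}{1+g(y^2)}dy=\frac12\iint\frac{\xi}{\sqrt x+\xi\sqrt z}\,d\mu_\lambda(x)\,d\nu_\lambda(z).$$
Here we used (4) and
$$\int_0^\infty\frac{y^2\,dy}{(y^2+a^2)(y^2+b^2)}=\frac\pi{2(a+b)}.$$
The value $H(1)$ is finite because $g(y^2)\le y^{-2}$. The double integral shows that $H$ is concave and nondecreasing. Hence $\mathbb EH(\xi)\le H(1)$, which proves (12).

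Take the first pair in Lemma 7. Decompose every $\sigma^m_{i,b}$ into eigenvectors. Subadditivity and (12) give
$$\frac1\pi\int_0^\infty\sum_b\mathbb E\,\tau\log\big(1+h_y^{1/2}X_bh_y^{1/2}\big)dy\le\alpha\,\tau T.\tag{13}$$

**Error terms.** We have $\mathbb EX_b\preceq KT_b$. Let $0<\theta<1$. Since $\log(1+z)\le\min\{z,4z^{1/4}\}$, restricting the first integral in (10) to $[\theta,1/\theta]$ loses at most $3\sqrt\theta(1+x)$.

On this interval, apply Lemma 10 with $t=y^2$, $h=h_y$ and $s_0=\theta^4$. The integrands in (11) and (13) are nonnegative, so
$$\mathbb E\,\tau S^{1/2}\le\beta\,\tau\rho+\alpha\,\tau T+3\sqrt\theta\,(1+K\tau T)+\theta K\tau T+C(\theta,K)\,I.$$
Lemma 7, with $\theta$ small in terms of $\eta$ and $K$, gives (8). ∎

### 4.3 Maximally entangled states

*Proof of (9).* Take the second pair in Lemma 7 with $t=1-\lambda/2$. Since $w(x)\le x$ on $[0,1]$, we have $\mathbb EX_b\preceq T_b$. Put $G=\mathbb E(t+S)^{-1}$ and $r=1-t\,\tau G$. Then $G\preceq1/t\le2$ and $\mathbb E\,\tau F(S)=(1+t)r$.

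For $0\le\gamma\le1/t$, the function
$$a\mapsto\psi(w(a)\gamma)=\frac{t\gamma a}{1+t-(1-t\gamma)a}$$
is convex on $[0,1]$ and vanishes at $0$. It is therefore at most $a\psi(\gamma)\le a(1+\gamma)/4$. Apply this to each eigenpair $(a,e)$ of each $\sigma^m_{i,b}$, with $\gamma=\langle e|G|e\rangle$. Lemma 9 and subadditivity give
$$r\le\frac14\tau\big((1+G)T\big)+4I\le\frac\lambda4\Big(1+\frac{1-r}t\Big)+\tau(T-\lambda)_++4I.$$
Since $4t+\lambda=2(1+t)$, this rearranges to $r\le\lambda/2+\tau(T-\lambda)_++4I$. Finally, $(1+t)\lambda/2=\lambda-\lambda^2/4$, and Lemma 7 gives (9). ∎

## 5 Application: undecidability for classical channels

This section proves Proposition 1.

### 5.1 The channel

Fix a large integer $J$, put $k_j=J^{4^j}$ for $j\in[J]$, and take the game of Lemma 5 with $\delta=k_J^{-3}$. Let $M=|V|$. The channel inputs are the pairs $x=(v,a)$ with $a\in L_v$.

An output is a tuple $y=(k,u,v_1,\dots,v_k,f)$. Define a distribution $q$ on outputs as follows:

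- $k$ is uniform in $\{k_1,\dots,k_J\}$;
- $u$ has its marginal distribution under $p$;
- $v_1,\dots,v_k$ are independent samples from $p(\cdot|u)$;
- $f:L_u\to[k]$ is a uniformly random function.

Let
$$\mathcal S_y=\{(v_i,a):i\in[k],\ f(\pi_{v_iu}(a))=i\},\qquad W(y|x)=M\,q(y)\,\mathbf 1[x\in\mathcal S_y].$$
For a fixed input and fixed $k$, the conditions for different $i$ are mutually exclusive, and each has probability $1/(kM)$. So $q(x\in\mathcal S_y)=1/M$, and $W$ is a channel.

The value of $k$ is random so that Alice cannot concentrate her messages at a scale matched to it.

### 5.2 Halting machines

The messages are the questions $v\in V$. To send $v$, Alice runs her perfect strategy, obtains $a$, and inputs $(v,a)$. Every possible output satisfies $v=v_{f(\pi_{vu}(a))}$. Bob runs his strategy on $u$, obtains $b=\pi_{vu}(a)$, and returns $v_{f(b)}$. This code has no error.

### 5.3 Non-halting machines

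Fix a code with $M'=\lambda M$ messages and put $\sigma_m(y)=\sum_{x\in\mathcal S_y}\sigma_x^m$. Then
$$\sigma_m(y)\preceq\rho,\qquad\sum_m\mathbb E_{y\sim q}\,\sigma_m(y)=\lambda\rho.\tag{14}$$
By (5), the success probability is $\mathrm{val}/\lambda$, where
$$\mathrm{val}=\mathbb E_{y\sim q}\sum_m\mathrm{Tr}[E^y_m\sigma_m(y)].$$

**Reduction to nearly flat states.** We first discard coherences between eigenvalues of $\rho$ of very different sizes, in the spirit of the truncation in [18].

**Lemma 8.** *For every $\ell\in\mathbb N$, some normalized compression of the family $(\sigma^m_x)$ has value at least $\mathrm{val}-13/\ell$ and a marginal whose eigenvalues lie within a factor $e^\ell$ of each other.*

*Proof.* Restrict to the support of $\rho$ and write $\sigma_m(y)=\rho^{1/2}P_m\rho^{1/2}$. By (14), $0\preceq P_m\preceq1$ and $\sum_m\mathbb EP_m=\lambda\le1$. Let $\Pi_j$ be the spectral projection of $\rho$ for $(e^{-j-1},e^{-j}]$, and let $\rho_j=\Pi_j\rho$. For $d\ge1$, Cauchy–Schwarz gives
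$$\begin{aligned}\Big|\mathbb E\sum_m\mathrm{Tr}[E_m^y\Pi_j\sigma_m(y)\Pi_{j+d}]\Big|^2&\le\mathrm{Tr}\rho_j\cdot\mathbb E\sum_m\mathrm{Tr}[\Pi_jP_m\rho_{j+d}P_m]\\&\le\mathrm{Tr}\rho_j\cdot e^{-j-d}\,\mathrm{Tr}\,\Pi_j\le e^{1-d}(\mathrm{Tr}\rho_j)^2.\end{aligned}$$
Group the indices into intervals of length $\ell$ with a uniformly random offset. Indices at distance $d$ are separated with probability at most $d/\ell$. Deleting the blocks between different intervals therefore changes the value, on average, by at most
$$\frac2\ell\sum_{d\ge1}d\,e^{(1-d)/2}<\frac{13}\ell.$$
What remains is a convex combination of the values of the normalized compressions to the intervals. ∎

Apply the lemma and multiply all states by the dimension. From now on $\mathrm{val}$ is computed with $\tau$, and we have $\tau\rho=1$ and $\rho\preceq K=e^\ell$. For an ME code we skip the lemma, and $\rho=1$.

**The arrays.** Condition on $e=(k,u,v_1,\dots,v_k)$ and define
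$$\sigma^m_{i,b}=\sum_{a:\,\pi_{v_iu}(a)=b}\sigma^m_{v_i,a}.$$
Then $\sigma_m(y)=\sum_b\sigma^m_{f(b),b}$. If the $v_i$ are distinct, this is an array under $\rho$.

In the game, Alice can answer deterministically while Bob guesses her question. Hence $\mathbb E_u\max_vp(v|u)\le\delta$. A repetition among the $v_i$ thus has probability at most $k_J^2\delta\le1/J$. By (14), this event contributes at most $1/J$ to the value.

**Removing overloaded subspaces.** Let $B_{v,a}=\sum_m\sigma^m_{v,a}$ and $B_v=\sum_aB_{v,a}$. Then $\mathbb E_vB_v=\lambda\rho$, and the load is $T=\frac1k\sum_iB_{v_i}$. Let $\Pi^0_v,\Pi^1_v,\Pi^2_v$ be the spectral projections of $B_v$ for
$$[0,\sqrt k],\qquad(\sqrt k,k^2],\qquad(k^2,\infty).$$
The middle intervals are disjoint for different values of $k$, so
$$\mathbb E_{k,v}\,\tau(\Pi^1_vB_v)\le1/J.\tag{15}$$
Let $Q$ project onto $\bigcap_i\ker\Pi^2_{v_i}$. For each $k$, Markov's inequality gives $\mathbb E\,\tau(1-Q)\le k\cdot k^{-2}\le1/J$.

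For fixed $y$, consider the seminorm $N(X)=\big(\sum_m\tau(E^y_mX\sigma_m(y)X^\dagger)\big)^{1/2}$. By (14), $N(X)^2\le\tau(X\rho X^\dagger)$. Hence
$$N(1)^2-N(Q)^2\le2N(1-Q)\le2\sqrt{K\,\tau(1-Q)}.$$
Replacing the array by $Q\sigma^m_{i,b}Q$, which is an array under $Q\rho Q$, therefore costs at most $2\sqrt{K/J}$ on average.

**Bounding the influence.** For $s\in\{0,1\}$, put
$$B^s_{v,u,b}=\sum_{a:\,\pi_{vu}(a)=b}\Pi^s_vB_{v,a}\Pi^s_v,\qquad T^s_b=\frac1k\sum_iB^s_{v_i,u,b}.$$
Since $Q=Q(\Pi^0_{v_i}+\Pi^1_{v_i})$ for every $i$, we have $QT_bQ\preceq2Q(T_b^0+T_b^1)Q$. By monotonicity and convexity of $\chi$, the influence of the compressed array satisfies
$$I\le8\sum_b\|T_b^0\|_2^2+2\sum_b\tau T_b^1.$$
The last sum has mean at most $1/J$ by (15).

For the first sum, fix $k$ and let $\bar B_{u,b}=\mathbb E_{v|u}B^0_{v,u,b}$. Expand the square, using $B^0_{v,u,b}\preceq\sqrt k$ on the diagonal and conditional independence off the diagonal. This gives
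$$\mathbb E\sum_b\|T_b^0\|_2^2\le k^{-1/2}+\mathbb E_u\sum_b\tau\bar B_{u,b}^2.$$
The families $\{\Pi_v^0B_{v,a}\Pi^0_v/\sqrt k\}_a$ and $\{\bar B_{u,b}^{\top}/\sqrt k\}_b$ each sum to at most the identity. Complete them to POVMs and use them on a maximally entangled state. This strategy wins the game with probability at least $k^{-1}\mathbb E_u\sum_b\tau\bar B_{u,b}^2$, so that quantity is at most $\delta$. We conclude that
$$\mathbb EI\le8\,(J^{-1/2}+k_J\delta)+2/J\le18J^{-1/2}.\tag{16}$$

**Bounding the load for ME codes.** Suppose $\rho=1$ and fix $k$. Put $T^s=\sum_bT^s_b$ and $\bar B=\mathbb E_v\Pi^0_vB_v\preceq\lambda$. Then $QTQ=Q(T^0+T^1)Q$, so
$$\tau(QTQ-\lambda)_+\le\|T^0-\bar B\|_2+\tau T^1.$$
We have $\mathbb E_v\|\Pi^0_vB_v\|_2^2\le\sqrt k$. Decomposing the variance according to $u$ and using (7) gives
$$\mathbb E\|T^0-\bar B\|_2^2\le(k^{-1}+\delta)\sqrt k.$$
Averaging over $k$ and using (15), we obtain
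$$\mathbb E\,\tau(QTQ-\lambda)_+\le3J^{-1/4}.\tag{17}$$

**Application of Proposition 6.** Apply (8) to the compressed arrays with distinct $v_i$. Its right side is nonnegative, so we may average it over all $e$. We have $\tau(Q\rho Q)\le1$ and $\mathbb E\,\tau(QTQ)\le\lambda$. With (16), this gives
$$\lambda\,\mathrm{Succ}^{\rm EA}(W,M')\le\lambda\kappa(\lambda)+\frac{13}\ell+2\eta+C'(\eta,\ell)\,J^{-1/2}.$$
In the same way, (9), (16) and (17) give
$$\lambda\,\mathrm{Succ}^{\rm ME}(W,M')\le\lambda-\frac{\lambda^2}4+\eta+C'(\eta)\,J^{-1/4}.$$
Choose $\ell$, then $\eta$, then $J$, so that the error terms in each line total at most $\epsilon^2$. These choices depend only on $\epsilon$. For $\lambda\ge\epsilon$, dividing by $\lambda$ proves (3). For $\lambda<\epsilon$, both right sides in (3) exceed $1$. This completes the proof of Proposition 1. ∎

## 6 Conclusion

A constant multiplicative loss in (1) and an additive loss of order $M'/M$ in (2) are necessary already for classical channels, and no computable relaxation removes them. For maximally entangled assistance, the additive loss is determined to first order. For arbitrary finite-dimensional entanglement, it is determined within a factor of two.

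We have not found the exact ratio at $M'=M$. For classical channels it lies between $64/(9\pi^2)$ and $8/(3\pi)$, and it is at most $3/4$ with maximally entangled states. Our estimates in Section 4 are asymptotically tight for random bases once the decoder has been eliminated. Closing the gap therefore requires a sharper replacement for Lemma 7.

## References

1. A. Oufkir, M. Berta. Quantum channel coding: Approximation algorithms and strong converse exponents. arXiv:2410.21124.
2. S. Barman, O. Fawzi. Algorithmic aspects of optimal channel coding. arXiv:1508.04095.
3. W. Matthews. A linear program for the finite block length converse of Polyanskiy–Poor–Verdú via nonsignaling codes. *IEEE Trans. Inf. Theory* (2012).
4. B. Hemenway, C. A. Miller, Y. Shi, M. Wootters. On optimal entanglement assisted one-shot classical communication. arXiv:1201.1521.
5. M. Berta, O. Fawzi, V. B. Scholz. Quantum bilinear optimization. *SIAM J. Optim.* (2016).
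6. A. Bhattacharyya, A. Mehta, Y. Zhao. On the undecidability of quantum channel capacities. arXiv:2601.22471.
7. S. Douglas, N. Mghirbi. A trace costs one quantifier: the exact complexity of perfect play in nonlocal games. arXiv:2611.10481.
8. L. Mančinska, P. Spaas, T. Spirig, M. Vernooij. Gap-preserving reductions and RE-completeness of independent set games. arXiv:2505.05253.
9. U. Feige. A threshold of ln n for approximating set cover. *J. ACM* (1998).
10. A. Anshu, R. Jain, N. A. Warsi. Building blocks for communication over noisy quantum networks. *IEEE Trans. Inf. Theory* (2019).
11. A. Montanaro. On the distinguishability of random quantum states. arXiv:quant-ph/0607011.
12. A. M. Tulino, S. Verdú. *Random Matrix Theory and Wireless Communications* (2004).
13. Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\* = RE. arXiv:2001.04383.
14. A. Taller, T. Vidick. Approximating the quantum value of an LCS game is RE-hard. arXiv:2507.22444.
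15. I. Dinur, D. Steurer, T. Vidick. A parallel repetition theorem for entangled projection games. arXiv:1310.4113.
16. D. Moshkovitz. Parallel repetition from fortification. *FOCS* (2014).
17. J. Tyson. Two-sided estimates of minimum-error distinguishability of mixed quantum states via generalized Holevo–Curlander bounds. *J. Math. Phys.* (2009).
18. O. Regev, T. Vidick. Elementary proofs of Grothendieck theorems for completely bounded norms. *J. Operator Theory* (2014).

## A Sums of independent positive matrices

Let $X_b$ be finitely many independent positive random matrices with finite support. Put $S=\sum_bX_b$ and $I_t=\sum_b\tau\chi(\mathbb EX_b/t)$ for $t>0$.

The two lemmas below are one-sided versions of the standard resolvent and log-determinant formulas for sample covariance matrices [12]. We follow the usual leave-one-out argument, with Jensen's inequality in place of concentration.

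**Lemma 9.** *Let $\Lambda\succeq t$ be deterministic and $G=\mathbb E(\Lambda+S)^{-1}$. Then*
$$1-\tau(\Lambda G)\le\sum_b\mathbb E\,\tau\psi\big(G^{1/2}X_bG^{1/2}\big)+I_t.$$

*Proof.* Let $R_b=(\Lambda+S-X_b)^{-1}$, $G_b=\mathbb ER_b\succeq G$ and $\bar X_b=\mathbb EX_b$. The resolvent identity gives
$$1-\tau(\Lambda G)=\sum_b\mathbb E\,\tau\big(X_b(\Lambda+S)^{-1}\big)=\sum_b\mathbb E\,\tau\psi\big(X_b^{1/2}R_bX_b^{1/2}\big).$$
The matrix $R_b$ is independent of $X_b$, and $\psi$ is concave with $\psi'\le1$. So term $b$ is at most
$$\mathbb E\,\tau\psi\big(X_b^{1/2}G_bX_b^{1/2}\big)\le\mathbb E\,\tau\psi\big(X_b^{1/2}GX_b^{1/2}\big)+\tau\big((G_b-G)\bar X_b\big).$$
Operator convexity of the inverse gives $G\succeq\mathbb E(R_b^{-1}+\bar X_b)^{-1}$. Since $R_b\preceq1/t$,
$$\tau\big((G_b-G)\bar X_b\big)\le\mathbb E\,\tau\chi\big(\bar X_b^{1/2}R_b\bar X_b^{1/2}\big)\le\tau\chi(\bar X_b/t).$$
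Finally, $X_b^{1/2}GX_b^{1/2}$ and $G^{1/2}X_bG^{1/2}$ have the same spectrum. ∎

**Lemma 10.** *For every deterministic $h\succ0$ and every $s_0\in(0,1)$,*
$$\begin{aligned}\mathbb E\,\tau\log(1+S/t)\le{}&\tau\big(th-1-\log(th)\big)+\sum_b\mathbb E\,\tau\log\big(1+h^{1/2}X_bh^{1/2}\big)\\&+s_0\,\tau(h\,\mathbb ES)+I_t\log(1/s_0).\end{aligned}$$

*Proof.* For $s>0$, define
$$\Psi(s)=\max_{\Lambda\succeq t}\big[\mathbb E\,\tau\log(\Lambda+S)-s\,\tau(h\Lambda)\big].$$
The maximum is attained because $h\succ0$. The function $\Psi$ is convex, and for almost every $s$ it has derivative $-\tau(h\Lambda)$, where $\Lambda$ is a maximizer.

Adding a positive matrix to $\Lambda$ preserves feasibility. First-order optimality therefore gives $G=\mathbb E(\Lambda+S)^{-1}\preceq sh$. By Lemma 9,
$$s\Psi'(s)\le-\tau(\Lambda G)\le-1+\sum_b\mathbb E\,\tau\psi\big(s\,h^{1/2}X_bh^{1/2}\big)+I_t.$$
Divide by $s$ and integrate over $[s_0,1]$. Since $\int_0^1\psi(sx)\,ds/s=\log(1+x)$, we get
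$$\Psi(1)\le\Psi(s_0)+\log s_0+\sum_b\mathbb E\,\tau\log\big(1+h^{1/2}X_bh^{1/2}\big)+I_t\log(1/s_0).$$
For $A,H\succ0$ we have $\tau\log A\le\tau(HA)-1-\tau\log H$. Taking $A=\Lambda+S$ and $H=s_0h$ gives
$$\Psi(s_0)+\log s_0\le s_0\,\tau(h\,\mathbb ES)-1-\tau\log h.$$
The feasible point $\Lambda=t$ gives $\mathbb E\,\tau\log(t+S)\le\Psi(1)+t\,\tau h$. Combining the last three inequalities and subtracting $\log t$ proves the lemma. ∎
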